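# 1 Stable Pre-Images for n-gram Kernels

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

A string must be recovered from its n-gram counts in tasks as different as sequence assembly and structured prediction. In the regression framework of Cortes et al. (2007), a regressor predicts the counts of the output string, and an Euler circuit of a De Bruijn graph turns them into a string. Since predicted counts contain errors, a small error should cause only a small change in the output.

Cortes et al. (2007) argue from examples that changing one count makes their algorithm insert or delete a single symbol. We ask how stable *any* pre-image algorithm can be. For the ordinary edit distance the answer is negative: one count can force a change proportional to the length of the string. The obstruction is that two long blocks may have to exchange places. This suggests using the edit distance with moves, in which displacing a block is one operation.

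This chapter shows that stability is then possible, and determines its price. Our main result is a randomized algorithm for which changing one count changes the output by $O(n\log\sigma)$ operations in expectation, where $\sigma$ is the size of the alphabet. The bound does not depend on the length of the string. It holds for all count vectors, including those with no pre-image, and the algorithm returns an exact pre-image whenever one exists. We also prove that $\Omega(\log\sigma)$ operations are necessary. The optimal stability constant is therefore $\Theta(\log\sigma)$ for every fixed $n\ge2$.

The logarithm comes from having to choose all the pre-images consistently. For any two count vectors that have pre-images, we show that their uniformly random pre-images can be coupled within an absolute constant times the distance between the vectors. This also gives a concentration inequality for shuffles that preserve n-gram counts.

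Section 1.2 formulates the problem. Section 1.3 describes and analyzes the algorithm, and Section 1.4 proves the lower bound. Section 1.5 treats uniformly random pre-images. Section 1.6 compares these results with earlier work.

## 1.2 General Formulation

This section defines stability and restates the pre-image problem in terms of circulations.

Let $\Sigma$ be an alphabet of $\sigma\ge2$ symbols, let $n\ge2$, and let $\#\notin\Sigma$ be a start symbol. For $y\in\Sigma^*$, let $\Phi(y)$ be the vector of n-gram counts of $\#^{n-1}y$. Its coordinates are indexed by the words $\#^iw$ with $0\le i<n$ and $w\in\Sigma^{n-i}$, and $\|\Phi(y)\|_1=|y|$. A *count vector* is any non-negative integer vector $z$ with these coordinates. It is *realizable* if $z=\Phi(y)$ for some $y$.

A *decoder* is a map $D$ from count vectors to strings such that $\Phi(D(z))=z$ for every realizable $z$. A *randomized decoder* is a random map of this kind. Its random choices are made once and used for all inputs.

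**Proposition 1** *For every randomized decoder and every $k\ge n$, there are count vectors $z,z'$ of $\ell_1$ norm at most $2k$, with $\|z-z'\|_1=1$, whose outputs have expected Levenshtein distance at least $k/(4n-4)$.*

**Proof** The strings $a^kb^k$ and $b^ka^k$ are the unique pre-images of their count vectors, since each De Bruijn graph is a path with two loops. The vectors are at distance $4n-4$, and the strings are at Levenshtein distance at least $k$. Join the vectors by unit steps through their coordinatewise minimum and apply the triangle inequality. ■

From now on, $d(y,y')$ denotes the *edit distance with moves*. This is the least number of operations transforming $y$ into $y'$, where an operation inserts one symbol, deletes one symbol, or moves one contiguous block. A randomized decoder is *$L$-stable* if, for all $z,z'$,

$$\mathbb E\, d(D(z),D(z'))\le L\,\|z-z'\|_1. \tag{1.1}$$

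We will use one elementary fact. If all but $b$ consecutive pairs in an ordering of a finite set are also consecutive pairs of a second ordering, then $b$ moves transform the first into the second, since only $b+1$ blocks need to be arranged.

Let $G=(V,E)$ be the following directed graph. Each n-gram is an edge from its prefix to its suffix, and it *writes* its last symbol. There is one further vertex $*$, with edges to and from every other vertex and with a loop called the *marker*. These additional edges write nothing. For weights $f$ on edges, or on ordered pairs of vertices, $\operatorname{div}f(v)$ denotes the weight leaving $v$ minus the weight entering $v$. A *circulation* is a non-negative weighting with zero divergence.

A count vector $z$ extends to a circulation $x(z)$: give the marker weight one, and cancel the imbalance at each vertex using one of its two edges to or from $*$. A unit change in $z$ changes at most three coordinates of $x(z)$, each by one.

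Replace each edge $e$ by $x_e(z)$ parallel copies. If $z$ is realizable, the Euler circuits of this multigraph, read from the marker, write exactly the pre-images of $z$. Each pre-image is written by $\prod_u z_u!$ circuits.

## 1.3 A Stable Pre-Image Algorithm

This section constructs the decoder. Throughout, let

$$N=\max\{100,|E|\},\qquad K=N^8,\qquad T_0=0,\qquad T_i=K^i\quad(i\ge1).$$

Then $|V|\le N$ and $\log N=O(n\log\sigma)$. All implied constants are absolute.

A natural method is to number the copies of each edge and, at each vertex, match incoming copies to outgoing ones by a stable rule. The resulting bound grows with the logarithm of the number of copies. To remove this dependence, we match only within groups of size $N^{O(1)}$. This leaves some open trails, which we close using copies of paths set aside in advance. Copies of the same path are interchangeable, so they require no matching.

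These paths can be afforded only if the open trails are few compared with the weights along the paths. We therefore divide the copies into bands of comparable scale, and first make each band almost balanced.

### 1.3.1 Matching and Merging

Give an independent uniform priority to every pair of possible objects. The *greedy matching* of two finite sets $A,B$ scans $A\times B$ in order of priority and accepts a pair whenever both members are free. It has $\min\{|A|,|B|\}$ pairs.

**Lemma 2** *Adding one element to $A$ or $B$ changes the set of unmatched elements by exactly one element. It changes the greedy matching by $O(\log(|A|+|B|+2))$ pairs in expectation.*

**Proof** Run the two scans together. At all times, the free elements of one run are those of the other plus one *extra* element. The next pair accepted by either run is uniform among the pairs of the larger free set. If it avoids the extra element, both runs accept it. Otherwise there is a *hit*: only one run accepts the pair, and its other member becomes the extra element of the other run. This proves the first claim.

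The number $s$ of elements in the larger free set decreases at each step. When the extra element lies on a side containing at least half of them, a hit has probability at most $2/s$. The expected number of such hits is therefore $O(\log(|A|+|B|+2))$. After a hit on the strictly smaller side, the extra element lies on the larger side, which remains larger until the next hit. So the hits of this second kind exceed those of the first kind by at most one. ■

A *token* is a named object whose name determines a tail in $V$, a head in $V$, and a word that it writes. We fix a total order on all names. A *cycle system* is a finite set $X$ of tokens with a permutation $s$ such that the head of $a$ is the tail of $s(a)$.

We identify a permutation, or a partial permutation, with its set of pairs $(a,s(a))$. We write $\delta(s,s')$ for the size of the symmetric difference of two such sets. Let $c_X(w)$ be the number of tokens in $X$ that write $w$.

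**Lemma 3** *A deterministic polynomial-time rule turns each cycle system $(X,s)$ containing the marker token into a cyclic order of $X$, which is an Euler circuit if the tokens form a connected graph. The strings $y,y'$ obtained from two systems, read from the marker, satisfy*

$$d(y,y')\le O(\delta(s,s'))+\sum_w|w|\,|c_X(w)-c_{X'}(w)|. \tag{1.2}$$

**Proof** Form an auxiliary multigraph on $X$ with three classes of edges:

1. the pairs $\{a,s(a)\}$;
2. the pairs that are consecutive, in the order on names, among tokens with the same head;
3. the pairs that are consecutive among all tokens.

Run Kruskal's spanning forest algorithm, scanning the classes in this order and each class lexicographically. Whenever it accepts an edge $\{a,b\}$ of class 2 or 3, exchange the successors of $a$ and $b$.

Each exchange merges two cycles. Hence, from the end of class 1 onwards, the components of the forest are the cycles of the current permutation. Exchanges of class 2 preserve the condition on heads and tails. After them, tokens sharing a vertex lie on the same cycle, so a connected system has become an Euler circuit. In all cases, class 3 leaves a single cycle.

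Write $\delta=\delta(s,s')$. Since $|X\triangle X'|\le\delta$, the two auxiliary graphs differ in $O(\delta)$ edges. Inserting or deleting an edge changes Kruskal's forest by at most two edges, so the forests also differ in $O(\delta)$ edges.

The final permutation is $s\tau_1\cdots\tau_r$, where the transpositions $\tau_j$ are the accepted edges of classes 2 and 3 in scanning order. Inserting or deleting one factor multiplies this product by a transposition. Extending permutations by the identity to $X\cup X'$, we see that the two cyclic orders differ in $O(\delta)$ pairs.

Finally, identify tokens of $X\setminus X'$ with tokens of $X'\setminus X$ that write the same word, as far as possible. Deleting or inserting the others costs the sum in (1.2). The remaining orderings differ in $O(\delta)$ consecutive pairs. ■

### 1.3.2 Summaries of the Heavy Edges

For a circulation $x$, let $h_i=(x-T_i)^+$, taken coordinatewise. The next lemma replaces $h_i$ by a flow on pairs of vertices that has almost the same divergence and has entries of order at most $NT_i$. Its essential feature is that the sensitivity is bounded after summing over all scales. Matrix $\ell_1$ norms are entrywise.

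**Lemma 4** *To each real circulation $x$ on $G$ one can associate non-negative $V\times V$ matrices $F_i(x)$, $i\ge1$, such that:*

*(a) the entries of $F_i$ are at most $2NT_i$, and $F_i(u,v)=0$ unless $v$ is reachable from $u$ in the support of $h_i$;*

*(b) $\|\operatorname{div}F_i-\operatorname{div}h_i\|_1\le2N^2K^{i-2}$;*

*(c) $\sum_{i\ge1}\|F_i(x)-F_i(x')\|_1\le25\|x-x'\|_1$ for all circulations $x,x'$.*

**Proof** Fix $i$, and write $h=h_i$, $\eta=K^{i-2}$ and $\epsilon=2N\eta$. Since $x$ is a circulation, $\operatorname{div}h=-\operatorname{div}\min(x,T_i)$. We use an approximation that ignores very light edges:

$$b=-\operatorname{div}\big(\min(x,T_i)-\min(x,\eta)\big),\qquad \|b-\operatorname{div}h\|_\infty\le\epsilon/2.$$

Set $\mu=b^++\epsilon\mathbf 1$ and $\kappa=b^-+\epsilon\mathbf 1$. Their entries lie in $[\epsilon,2NT_i]$. With $\mathbf e_u$ denoting a standard basis vector, define

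$$Q=\operatorname{diag}(\kappa)+\sum_{e=(u,v)}h_e\,\mathbf e_u(\mathbf e_u-\mathbf e_v)^\top,\qquad P=Q^{-1}\operatorname{diag}(\kappa),\qquad F_i=\operatorname{diag}(\mu)P. \tag{1.3}$$

The matrix $Q$ is strictly diagonally dominant with non-positive off-diagonal entries. Thus $Q^{-1}\ge0$, and $Q^{-1}(u,v)=0$ unless $v$ is reachable from $u$. Since $Q\mathbf 1=\kappa$, the matrix $P$ is stochastic. Its row $P_u$ is the law of the final position of a walk from $u$ with jump rates $h$ and killing rates $\kappa$. This proves (a).

The column sums of $Q$ form the vector $\nu=\kappa+\operatorname{div}h$. It satisfies $\|\nu-\mu\|_\infty\le\epsilon/2$, and so $\nu\ge\mu/2$. The row sums of $F_i$ are $\mu$. Since $\nu^\top Q^{-1}=\mathbf 1^\top$, its column sums are $\kappa^\top+(\mu-\nu)^\top P$. Hence $\|\operatorname{div}F_i-b\|_1\le N\epsilon/2$, which gives (b).

For (c), regard $F_i$ as a function of $(h,\mu,\kappa)$. The vector $g_u=\operatorname{diag}(\mu)Q^{-1}\mathbf e_u$ satisfies $\|g_u\|_1\le2\nu^\top Q^{-1}\mathbf e_u=2$. Differentiating (1.3) gives, for $e=(u,v)$,

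$$\frac{\partial F_i}{\partial\mu_u}=\mathbf e_uP_u,\qquad \frac{\partial F_i}{\partial\kappa_u}=g_u(\mathbf e_u^\top-P_u),\qquad \frac{\partial F_i}{\partial h_e}=g_u(P_v-P_u).$$

Each of these has norm at most 4.

The last derivative is much smaller when $e$ is very heavy. Let $p$ be column $w$ of $P$. Then $Qp=\kappa_w\mathbf e_w$, so

$$\kappa_w\ge p^\top Qp=\frac12\sum_{e=(u,v)}h_e(p_u-p_v)^2+\frac12\sum_u(\kappa_u+\nu_u)p_u^2.$$

It follows that $|p_u-p_v|\le\sqrt{4NT_i/h_e}$. If $x_e\ge T_{i+1}$, then $h_e\ge x_e/2$, and summing over $w$ yields

$$\|\partial F_i/\partial h_e\|_1\le6N^{3/2}\sqrt{T_i/x_e}. \tag{1.4}$$

Now move along the segment from $x$ to $x'$. Every point on it is a circulation, so these estimates apply throughout. Consider the contribution of one coordinate $x_e$ to the total rate of change.

- Levels with $x_e<K^{i-2}$ do not depend on $x_e$.
- At most three levels satisfy $K^{i-2}\le x_e<K^{i+1}$. At each of them, $x_e$ affects either $h_e$ or two entries of $b$, and so contributes at most 8.
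- At levels with $x_e\ge K^{i+1}$, it affects only $h_e$. By (1.4), these levels together contribute at most $6N^{3/2}\sum_{j\ge1}K^{-j/2}\le1$.

Integrating along the segment proves (c). ■

### 1.3.3 The Reserve

Let $x=x(z)$. Draw $\lambda$ uniformly from $[1/2,1]$. For $i\ge1$, put

$$G_i=\{e:x_e>\lambda T_i\},\qquad \widehat G_i=\{e:x_e>\lambda T_i/N\},\qquad R_i=T_i/N^5=N^3K^{i-1}.$$

The *clusters of level $i$* are the weakly connected components of $(V,G_i)$.

Any two vertices of such a cluster are joined by directed paths in $\widehat G_i$, in both directions. To see this, suppose that $(u,v)\in G_i$ and that $u$ is not reachable from $v$ in $\widehat G_i$. The set reachable from $v$ then has inflow greater than $\lambda T_i$ and outflow at most $\lambda T_i$, which is impossible.

We build a forest on $V$ by union by size, going down through the levels. For large $i$, each cluster is a single vertex, which is its root. A cluster of level $i$ is a union of clusters of level $i+1$. The root of a largest one, with ties broken in a fixed order, becomes its root and is joined to each of the other roots by a *link of level $i$*.

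Let $r_i(v)$ be the root of the level-$i$ cluster containing $v$. The forest path from $v$ to $r_i(v)$ uses only links of level at least $i$. It has at most $\log_2N$ links, since the cluster size at least doubles at each of them.

For each link $\{u,v\}$ of level $i$, choose simple directed paths from $u$ to $v$ and from $v$ to $u$ in $\widehat G_i$, by a fixed rule depending only on $\widehat G_i,u,v$. The *reserve* contains $R_i$ copies of each of these two paths.

There are fewer than $N$ links, and a link of level $i$ uses an edge $e$ only if $T_i<2Nx_e$. The reserve therefore uses $e$ at most $4x_e/N^3$ times. Subtracting it from $x$ leaves an integer circulation $\tilde x$ with the same support.

### 1.3.4 Algorithm

The random choices are $\lambda$, a uniform $\theta\in[0,1)$, and the priorities of the greedy matchings. They are independent.

**Step 1: Reserve.** Construct the reserve and $\tilde x$. From now on, $h_i$ and $F_i$ refer to $\tilde x$. In particular, $h_0=\tilde x$.

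**Step 2: Integer summaries.** Set $f_0=0$. For $i\ge1$ and $u\ne v$, set $f_i(u,v)=\lfloor F_i(u,v)+\theta\rfloor$. By Lemma 4(b),

$$\|\operatorname{div}f_i-\operatorname{div}h_i\|_1\le4N^2\max\{1,K^{i-2}\}. \tag{1.5}$$

Both $f_i$ and $h_i$ are supported inside clusters of level $i$. The integer vector $\rho=\operatorname{div}h_1-\operatorname{div}f_1$ therefore sums to zero on each cluster of level 1. For each $v\ne r_1(v)$, add $\rho(v)^+$ to $f_1(v,r_1(v))$ and $\rho(v)^-$ to $f_1(r_1(v),v)$. This *correction* has total size at most $4N^2$, and it makes $\operatorname{div}f_1=\operatorname{div}h_1$.

**Step 3: Bands and matchings.** Band $i\ge0$ contains:

- a *real token* $(e,j)$, which is a copy of $e$, for $T_i<j\le\min\{\tilde x_e,T_{i+1}\}$;
- a *virtual token* $(i+1,u,v,+,j)$ from $u$ to $v$, for $1\le j\le f_{i+1}(u,v)$;
- a *virtual token* $(i,u,v,-,j)$ from $v$ to $u$, for $1\le j\le f_i(u,v)$.

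Two virtual tokens whose names differ only in sign are *partners*. For $i\ge1$, every token of band $i$ has both ends in one cluster of level $i$. The divergence of band $i$ is

$$(\operatorname{div}h_i-\operatorname{div}f_i)-(\operatorname{div}h_{i+1}-\operatorname{div}f_{i+1}). \tag{1.6}$$

Let $M_0=1$ and $M_i=K^{i-1}$ for $i\ge1$. Divide band $i$ into groups according to $j\bmod M_i$. Since $T_{i+1}/M_i\le K^2$, Lemma 4(a) shows that each group has $N^{O(1)}$ tokens.

Within each group and at each vertex, take the greedy matching of incoming to outgoing tokens. This arranges the tokens into closed and open trails. An unmatched head or tail is a *loose end*.

Band 0 has no loose ends, because (1.6) vanishes there. For $i\ge1$, the norm of (1.6) is at most $8N^2M_i$ by (1.5). The band consists of at most $3N^2$ families, each indexed by an interval of values of $j$. Each group receives its proportional share of each family up to an error of one, so its divergence has norm at most $8N^2+6N^2$. Thus band $i$ has at most $14N^2M_i$ loose ends, and

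$$\text{bands }1,\dots,k\text{ together have at most }15N^2M_k\le R_k\text{ loose ends.} \tag{1.7}$$

**Step 4: Closing the trails.** An open trail of band $i$, from $u$ to $v$, stays in one cluster of level $i$. Let $r$ be its root. Precede the trail by the forest path from $r$ to $u$, follow it by the forest path from $v$ to $r$, and join its last token to its first.

Each traversal of a link is a single *reserve token*. It stands for the corresponding reserved path and writes that path's word. Its name consists of the path, the level of the link, and the loose end it serves.

By (1.7), a link of level $k$ is traversed at most $R_k$ times in each direction. The two directions are also used equally often. Indeed, all the tokens now form closed trails, the real tokens form the circulation $\tilde x$, and partners cancel in the divergence. The reserve tokens thus form a circulation on a forest.

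If $q$ copies of each path of a link remain unused, make them into reserve tokens numbered $1,\dots,q$. Join opposite tokens with equal numbers into cycles of length two. We now have a cycle system $s$.

**Step 5: Removing the virtual tokens.** Let $\iota$ exchange partners and fix all other tokens. For each non-virtual token $a$, iterate the permutation $s\iota$ until a non-virtual token is reached, and make that token the successor of $a$.

If a virtual token $b$ has tail $v$, then $\iota(b)$ has head $v$, so $s\iota(b)$ again has tail $v$. The result is therefore a cycle system.

**Step 6: Output.** Return the string given by Lemma 3.

### 1.3.5 Correctness and Stability

**Theorem 5** *The algorithm is a randomized decoder, and its output always has length $\|z\|_1$. There is an absolute constant $C$ such that, for all count vectors $z,z'$ and $m=\max\{2,\|z\|_1,\|z'\|_1\}$,*

$$\mathbb E\,d(D(z),D(z'))\le C\log\big(\min\{\sigma^n,m\}\big)\,\|z-z'\|_1. \tag{1.8}$$

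*In particular, it is $Cn\log\sigma$-stable on strings of all lengths.*

**Proof** After Step 5, expanding the reserve tokens gives exactly $x_e(z)$ copies of each edge $e$. This proves the claim about the length. If $z$ is realizable, the support of $x(z)$ is connected. It equals the support of $\tilde x$, so the tokens form a connected graph. Lemma 3 then gives an Euler circuit, and the output is a pre-image.

For stability, we may assume $\|z-z'\|_1=1$, since any two vectors are joined by unit steps through their coordinatewise minimum. We compare the two runs.

*The reserve.* Let $I$ be the largest level at which $G_i$ or $\widehat G_i$ differs between the runs. If there is none, put $I=0$ and $R_0=0$.

At most three edge weights change, each by one. For one such edge, the probability that its membership in $G_i$ or $\widehat G_i$ changes is at most $2/T_i+2N/T_i\le4N/T_i$. This probability is zero unless the interval between its two weights meets $[T_i/(2N),T_i]$, which happens for at most one $i$. Hence

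$$\mathbb E R_I\le12/N^4. \tag{1.9}$$

All roots, links and reserved paths of levels above $I$ agree. In each run, the other links account for at most $2NR_I$ reserve tokens, of at most $N$ edges each. Thus $\|\tilde x-\tilde x'\|_1\le3+4N^2R_I$.

*The real and virtual tokens.* We have $\mathbb E|\lfloor a+\theta\rfloor-\lfloor a'+\theta\rfloor|=|a-a'|$. Given $\lambda$, Lemma 4(c) therefore bounds the expected total change in the uncorrected summaries by $25\|\tilde x-\tilde x'\|_1$.

If $I=0$, the corrections differ by at most $\|\rho-\rho'\|_1$. This is at most twice the combined change in $h_1$ and in the uncorrected $f_1$. If $I\ge1$, they differ by at most $8N^2\le R_I$. Let $\Delta$ be the number of real and virtual tokens present in only one run. By (1.9), $\mathbb E\Delta=O(1)$.

*The matchings.* A token's name determines its band and group, and each token takes part in two matchings. Given $\lambda$ and $\theta$, Lemma 2 shows that the matchings differ in $O(\Delta\log N)$ pairs in expectation. It also shows that the sets of loose ends differ in at most $2\Delta$ elements.

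*Closing the trails.* A loose end common to both runs, in a band above $I$, receives the same reserve tokens in both. By (1.7), at most $2\Delta+2R_I$ other loose ends occur, and each receives at most $\log_2N$ tokens. The attached reserve tokens and their pairs thus differ in $O((\Delta+R_I)\log N)$ places.

The same bound holds for the unused tokens of links above level $I$, since the number of copies of each such path is the same in both runs. The remaining unused tokens number $O(NR_I)$.

Joining the last token of every open trail to its first changes these bounds by only a constant factor. Indeed, adding or deleting an isolated token or one successor pair affects at most two trails, and we can pass between two partial permutations through their intersection. By (1.9), the systems produced by Step 4 satisfy $\mathbb E\,\delta(s,s')=O(\log N)$.

*Removing the virtual tokens.* The names determine $\iota$, so $\delta(s\iota,s'\iota)=\delta(s,s')$. Each successor pair produced by Step 5 corresponds to a path of $s\iota$, and different such paths share no pair. The successor pair occurs in both runs if its whole path does. Step 5 therefore does not increase $\delta$.

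*The output.* Both runs contain exactly $R_i$ tokens for each reserved path of level $i>I$, whatever their names. The sum in (1.2) is thus at most $\|\tilde x-\tilde x'\|_1+4N^2R_I$, which has bounded expectation. Lemma 3 gives $\mathbb E\,d(D(z),D(z'))=O(\log N)$.

Finally, if $m<N$, there are no reserve or virtual tokens. Band 0 has at most $3m+1$ tokens, and Lemmas 2 and 3 give the bound $O(\log m)$. ■

The algorithm uses a number of arithmetic operations polynomial in $\|z\|_1$, $n$ and $\log\sigma$. If $\|z\|_1<N$, it only matches and merges the tokens that are present. Otherwise $N$ is itself at most $\|z\|_1$.

The theorem converts the squared loss of the regression into an error bound on strings. For a real vector $g$, let $[g]$ be a nearest count vector.

**Corollary 6** *For every string $y$ and every prediction $g$ independent of the decoder's random choices,*

$$\mathbb E\,d\big(D([g]),D(\Phi(y))\big)\le4Cn\log\sigma\;\|g-\Phi(y)\|_2^2,$$

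*where the expectation is over the decoder. The string $D(\Phi(y))$ does not depend on $g$, and it equals $y$ whenever $y$ is the unique pre-image of its counts.*

**Proof** Rounding at most doubles the error in each coordinate, and it removes any error smaller than $1/2$. Thus $\|[g]-\Phi(y)\|_1\le4\|g-\Phi(y)\|_2^2$. Apply Theorem 5. ■

## 1.4 A Lower Bound

This section shows that the logarithm of the alphabet size is necessary. Every decoder implicitly assigns items to slots, a problem for which Kuszmaul (2023) proved a nearly logarithmic lower bound. We give a self-contained proof of the version we need, using a quadrilateral argument in the manner of Enflo (1969).

**Lemma 7** *Let $|U|=2k$. For each $k$-subset $A\subset U$, let $o_A$ be a bijection from a fixed set of $k$ slots to $A$. For a uniformly random pair $A,A'$ with $|A\setminus A'|=1$, the maps $o_A,o_{A'}$ differ on at least $(\log_2k)/8$ slots in expectation.*

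**Proof** Let $\psi(r)$ be the corresponding expectation when $|A\setminus A'|=r$. Clearly $\psi(r)\ge r$.

For $2r\le k$, choose uniformly at random disjoint sets $W,P_0,P_1,Q_0,Q_1$, where $|W|=k-2r$ and the others have size $r$. Put $A_{ab}=W\cup P_a\cup Q_b$ and $o_{ab}=o_{A_{ab}}$. Call a slot $c$ *flat* if $\{o_{00}(c),o_{11}(c)\}=\{o_{10}(c),o_{01}(c)\}$ as multisets.

Represent the four occupants of $c$ by standard basis vectors $v_{ab}$. In the quadrilateral $v_{00},v_{10},v_{11},v_{01}$, the sum of the squared sides minus the sum of the squared diagonals equals $\|v_{00}+v_{11}-v_{10}-v_{01}\|_2^2$. This is at least 2 when $c$ is not flat. Therefore

$$4\psi(r)-2\psi(2r)\ge\mathbb E\,[\text{number of non-flat slots}]. \tag{1.10}$$

Given two sets $A,A'$ and an item $p\in A'\setminus A$, apply $o_A\circ o_{A'}^{-1}$ repeatedly until an item of $A\setminus A'$ is reached. These *chains* use disjoint slots and define a bijection from $A'\setminus A$ to $A\setminus A'$.

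For $(A_{00},A_{10})$, the chain of each $p\in P_1$ ends in $P_0$, and $o_{10}(c)\ne o_{00}(c)$ at each of its slots. If all these slots are flat, then $o_{11}(c)=o_{10}(c)$ at each of them. The chain of $p$ for $(A_{00},A_{11})$ is then the same, and it also ends in $P_0$.

Given $A_{00}$ and $A_{11}$, the sets $P_1$ and $P_0$ are independent uniform halves of the two set differences. So, in expectation, $r/2$ chains for $(A_{00},A_{11})$ start in $P_1$ and end outside $P_0$. The right side of (1.10) is thus at least $r/2$, which gives

$$\frac{\psi(r)}r\ge\frac{\psi(2r)}{2r}+\frac18.$$

Summing over powers of two yields $\psi(1)\ge1+\lfloor\log_2k\rfloor/8$. ■

**Theorem 8** *Let $n\ge2$ and $\sigma\ge3k+3$. For every randomized decoder, there are realizable vectors $z,z'$ of norm at most $4nk$ such that*

$$\|z-z'\|_1=4\qquad\text{and}\qquad\mathbb E\,d(D(z),D(z'))\ge(\log_2k)/24.$$

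**Proof** Take $2k$ item symbols, forming a set $U$, together with $k$ slot symbols and three further symbols $0,1,2$. Given a $k$-subset $A\subset U$, assign distinct slots $c_a$ to its items. In a fixed order of $U$, concatenate the blocks

$$a\,0^{n-2}\,1\,c_a\,0^{n-1}\quad(a\in A),\qquad\qquad a\,0^{n-2}\,2\,0^{n-1}\quad(a\notin A).$$

No n-gram contains both an item and a slot, so the count vector $z_A$ does not depend on the assignment. The only coordinates that depend on $A$ are $a0^{n-2}1$ and $a0^{n-2}2$, for $a\in U$. Thus $\|z_A-z_{A'}\|_1=4$ when $|A\setminus A'|=1$.

In any pre-image of $z_A$, each slot symbol occurs once and is preceded by a 1. The $k$ occurrences of 1 end the $k$ distinct n-grams $a0^{n-2}1$ with $a\in A$. The substrings of the form $a0^{n-2}1c$ therefore define a bijection $o_A$ from slots to $A$.

In any string, substrings of this form are disjoint, since each has an item symbol in its first position and nowhere else. A move makes three cuts, so one operation destroys at most three of them. Hence $d(D(z_A),D(z_{A'}))$ is at least one third of the number of slots on which $o_A$ and $o_{A'}$ differ. Apply Lemma 7 to each outcome of the random choices and average. ■

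For fixed $n$, Theorems 5 and 8 show that the optimal stability constant on count vectors of norm at most $m$ is $\Theta(\log\min\{\sigma,m\})$ as $\min\{\sigma,m\}\to\infty$. With no restriction on the norm, it is $\Theta(\log\sigma)$.

## 1.5 Uniformly Random Pre-Images

This section shows that the logarithm disappears when the joint law of the two outputs may be chosen separately for each pair of inputs.

### 1.5.1 Vertices of Degree Two

We use two known results. The first is the unimodularity theorem of Bouchet (1987); see also Lauri (1997).

> Fix an Euler circuit of a directed graph with all in-degrees and out-degrees equal to two. There is a real skew-symmetric matrix $B$, indexed by the vertices, such that $\det B[S]=1$ if switching the transitions at the vertices of $S$ gives an Euler circuit, and $\det B[S]=0$ otherwise.

The second is the parity covering property of Anari (2026, Section 7). We include a proof for completeness. Its last step is a flow argument also found in Aaronson (2005).

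**Lemma 9 (Anari (2026))** *Let $B$ be real and skew-symmetric, and let $S$ be a random set with probabilities proportional to $\det B[S]$. If both $i\in S$ and $i\notin S$ are possible, the two conditional laws can be coupled to differ in exactly one element besides $i$.*

**Proof** Order $i$ first and let $J$ be the set of other indices. For $S\subset J$, put $\psi_0(S)=\operatorname{Pf}B[S]$ and $\psi_1(S)=\operatorname{Pf}B[\{i\}\cup S]$. Their squares are proportional to the two conditional laws.

View $\psi_0,\psi_1$ as elements of the exterior algebra on $\mathbb R^J$, and let $c_j$ be exterior multiplication by $\mathbf e_j$. Row expansion of Pfaffians gives

$$\psi_1=\sum_kB_{ik}c_k\psi_0,\qquad c_j^\top\psi_0=\sum_kB_{jk}c_k\psi_0.$$

The identity plus a real skew-symmetric matrix is invertible, so we can solve $w_k+\sum_jw_jB_{jk}=B_{ik}$ for $w$. Then $\Gamma=\sum_jw_j(c_j+c_j^\top)$ maps $\psi_0$ to $\psi_1$, and $\Gamma^\top\Gamma$ is $\|w\|_2^2$ times the identity.

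After normalization, $\psi_0$ and $\psi_1$ are therefore related by an orthogonal matrix supported on pairs of sets that differ in one element. The norm of $\psi_0$ on any family of sets is thus at most the norm of $\psi_1$ on the neighbors of that family. This is Hall's condition for the required coupling. ■

### 1.5.2 Changing the Graph

**Proposition 10** *Let $H,H'$ be connected Eulerian directed multigraphs with the same vertices and degrees. Suppose that all but $k$ edges of each are shared, and that a shared edge is marked. Let each edge write at most one symbol. Then the strings written by uniform Euler circuits of $H$ and $H'$, read from the marked edge, can be coupled within distance $5k$.*

**Proof** At each vertex, number the incoming and the outgoing edges, giving each shared edge the same numbers in both graphs. Call a vertex together with a number a *port*. The graphs define permutations $\omega,\omega'$ of the ports, sending the port where an edge starts to the port where it ends. They differ on at most $k$ ports, so $\omega'=\tau_\ell\cdots\tau_1\omega$ for some $\ell\le k$ transpositions.

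Let $\pi$ permute the ports of each vertex uniformly and independently. A uniform circuit of $H$ is $\pi\omega$ conditioned to be a single cycle, and likewise for $H'$.

We can generate $\pi$ by a fixed sequence of transpositions, each applied independently with a probability in $(0,1)$. At a vertex of degree $q$, for $j=2,\dots,q$ in turn, apply $(1\,j),(2\,j),\dots,(j-1\;j)$ with probabilities $1/j,1/(j-1),\dots,1/2$. Stage $j$ sends $j$ to a uniform element of $\{1,\dots,j\}$, so the product is uniform by induction.

Write $\pi=\tau_r^{\xi_r}\cdots\tau_{\ell+1}^{\xi_{\ell+1}}$, and add independent fair bits $\xi_1,\dots,\xi_\ell$. Condition on $\tau_r^{\xi_r}\cdots\tau_1^{\xi_1}\omega$ being a single cycle. Setting the first $\ell$ bits to zero gives the law for $H$, and setting them to one gives the law for $H'$.

Each transposition is a switch with two inputs and two outputs. The settings that give a single cycle are the Euler circuits of the graph formed by these switches. Fix one such setting and apply Bouchet's theorem. Scale row and column $j$ of $B$ by the square root of the prior odds that bit $j$ differs from this setting. The set of differing bits then has the form required by Lemma 9. The same holds after any feasible fixing of some bits, since fixed switches become part of the wiring.

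We claim that, for feasible values $a,b$ of the first $\ell$ bits, the remaining bits can be coupled to differ in at most $\|a-b\|_1$ places. We use induction on $\|a-b\|_1$. If another feasible value lies in the subcube spanned by $a$ and $b$, compose the couplings through it. Otherwise, fix the bits on which $a$ and $b$ agree. Conditioning on one bit where they differ now selects either $a$ or $b$, and Lemma 9 changes at most one further bit. This proves the claim.

Changing one bit multiplies $\pi$ by a transposition. We thus obtain permutations $\pi,\pi'$ that differ on at most $2k$ ports, so the cycles $\pi\omega$ and $\pi'\omega'$ differ on at most $3k$ ports. Their orderings are related by $3k$ moves. Replacing the symbols written by unshared edges takes at most $2k$ more operations. ■

**Theorem 11** *For all realizable $z,z'$, uniformly random pre-images $Y$ of $z$ and $Y'$ of $z'$ can be coupled so that, with probability one,*

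$$d(Y,Y')\le45\,\|z-z'\|_1.$$

**Proof** The multigraphs of $x(z)$ and $x(z')$ differ in a total of $k_0\le3\|z-z'\|_1$ edges. If a vertex is used in only one of them, attach it to $*$ in the other by a cycle of length two. There are at most $k_0$ such vertices, so the graphs now differ in at most $3k_0$ edges. Equalize their degrees by adding at most $3k_0$ loops in total. All the added edges write nothing.

The resulting graphs are connected and have equally many edges, so each has at most $3k_0$ unshared edges. Adding a loop or a pendant cycle gives every circuit the same number of extensions, so the laws of the written strings are unchanged. Proposition 10 gives the bound $15k_0$. ■

**Corollary 12** *Let $Y$ be uniform among the strings with the same n-gram counts as a given string of length $m\ge1$. If $\varphi$ is 1-Lipschitz for $d$, then for all $t\ge0$,*

$$\Pr\big[\,|\varphi(Y)-\mathbb E\varphi(Y)|\ge t\,\big]\le2\exp\big(-t^2/(50m)\big).$$

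**Proof** In a uniform Euler circuit, reveal the successors of the $m$ n-gram edges in a fixed order. Given the revealed values, the circuit is uniform in the graph where each revealed transition has been split off as a vertex of degree one. Two possible values of the next successor give graphs that differ by exchanging the tails of two edges. By Proposition 10, the corresponding conditional expectations of $\varphi$ differ by at most 10. The Azuma–Hoeffding inequality, for increments in intervals of length 10, gives the result. ■

Neither constant depends on $n$ or on the alphabet.

## 1.6 Comparison with Other Work

Earlier work on n-gram pre-images concerns their construction (Cortes et al., 2007), their uniqueness (Kontorovich, 2004), and the search for a best approximate pre-image (Giguère et al., 2015). Ukkonen (1992) showed that strings close in edit distance have close count vectors. He also proposed block transformations relating strings with equal counts, which Pevzner (1995) proved sufficient. Cormode and Muthukrishnan (2007) embed the edit distance with moves into $\ell_1$ using a different feature map. We know of no earlier stability theorem for the inverse of $\Phi$. Definition (1.1) is a form of Lipschitz continuity under shared randomness, as studied for graph algorithms by Kumabe and Yoshida (2023).

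The closest algorithmic results concern memoryless assignment. For $w$ workers and $t$ tasks, Berger et al. (2022) obtain expected switching cost $O(\log w)$ and deterministic switching cost $O(\log w\log(wt))$. Lemma 2 is a variant of their randomized analysis. Merging cycles along a spanning forest, as in Lemma 3, is used by Atallah and Vishkin (1984).

Applied directly at the vertices, these assignment bounds give a decoder whose stability bound grows with the length of the string. Counting transitions by type does not remove that dependence: strings with identical $(n+1)$-gram counts can still be far apart. The summaries, bands and reserve of Section 1.3 are what remove it.

Uniform pre-images are the shuffles of Kandel et al. (1996). The covering theorem of Anari (2026) compares two conditionings of one skew-determinantal measure, such as the circuits of a fixed graph of degree two. That work also uses switching networks to sample at higher degrees, and exact shuffling by random transpositions is studied by Angel and Holroyd (2018). Section 1.5 builds on these ideas to compare different graphs of arbitrary degrees. The passage from couplings to concentration follows Pemantle and Peres (2014).

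## 1.7 Conclusion

We showed that n-gram counts can be decoded stably when a block move counts as one edit. For fixed $n$, the optimal constant is logarithmic in the alphabet size, however long the strings are. Uniformly random pre-images admit pairwise couplings with an absolute constant.

Two questions remain open. When $n$ grows, our upper and lower bounds differ by a factor of $n$. We also do not know whether a deterministic decoder can attain the length-independent bound of Theorem 5. The thresholds in Section 1.3 were chosen to keep the proofs simple. Below the first of them, the algorithm reduces to greedy matching followed by merging.
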